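\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Identification and Estimation of a Network using Noisy Codegree Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
I ask how much of a network survives in an approximation to its squared adjacency matrix, the table of common-neighbor counts on which \cite{auerbach} matches agents. In the population, squaring can erase the difference between homophily and heterophily. I show that in a sample of $n$ agents it erases almost nothing. For every dyadic model with link probabilities strictly between zero and one, counts reported with arbitrary errors of root mean square $o(\sqrt n)$ determine all but a vanishing fraction of the links, up to exchanging links and non-links. Neither the model nor any link needs to be known, and the order $\sqrt n$ is sharp. The result tolerates an additional arbitrary error of rank $o(n)$, and it extends to the matrix of estimated codegree distances. If link probabilities are bounded away from zero and one, exact counts determine every link with probability exponentially close to one.
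\end{abstract}

\section{Introduction}
A common way to compare two agents in a network is to count the neighbors that each shares with everyone else. These counts, called codegrees, are the entries of the square of the adjacency matrix $D$. \cite{auerbach} uses distances between the columns of $D^2$ to control for unobserved social influence in a regression. Related comparisons are made by \cite{zhang} and \cite{issartel}.

Squaring is useful because it averages over the idiosyncratic shocks that decide individual links. One might conclude that $D^2$ keeps the agents' types and discards the links themselves. For instance, a school district that will not disclose who is friends with whom might release rounded counts of mutual friends, or only the distances that the regression requires. The population analogue of $D^2$ supports this view, since it need not even reveal whether students befriend their own type or the opposite one.

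This paper shows that the view is mistaken, and finds the amount of noise at which it becomes correct. If the counts are accurate to $o(\sqrt n)$, then almost the whole realized network can be recovered. Noise of order $\sqrt n$ prevents this. The information lies in the sampling error of the counts, which the usual consistency argument treats as a nuisance. It is still present in the estimated codegree distances, the only network input to Auerbach's estimators.

The closest earlier work is of three kinds. First, \cite{egt} and \cite{grand} propose algorithms that reconstruct a graph from its exact codegrees and evaluate them on data. They do not prove recovery in a random graph model, and the latter exhibit distinct graphs with the same square. Second, the exact matrix $D^2$ gives $D\one$ through its diagonal, and hence $D^m\one$ for every $m$. This determines $D$ whenever these vectors span $\mathbb R^n$, which \cite{ot} prove for almost all graphs. I therefore regard exact recovery from exact data as known when every link has probability $1/2$. That argument gives no guarantee for inexact counts. Third, \cite{dn} show that subset sums with error $o(\sqrt n)$ reveal a binary database, and \cite{krs} extend this to many nonlinear statistics. Their attacker knows the subsets, or all attributes but one, so that the problem becomes linear. Each codegree is also a subset sum, but here the subsets are themselves the unknowns. To my knowledge, no recovery guarantee from noisy codegrees was available for any nondegenerate link formation model.

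The results have three limitations. My estimators search over all networks, so they establish what the data contain and not what can be computed quickly. I locate the threshold for consistency but not the rate of convergence below it. And, as in \cite{auerbach}, the network is dense.

\section{Framework}

\subsection{Model}
Agents $i=1,\dots,n$ have independent standard uniform types $w_i$. Given $w=(w_i)_{i\le n}$, the $N=\binom n2$ links $D_{ij}=D_{ji}$ are independent Bernoulli variables with means $f_{ij}:=f(w_i,w_j)$, and $D_{ii}=0$. The function $f:[0,1]^2\to[0,1]$ is symmetric, measurable and unknown. No continuity is imposed.

\begin{flushleft}
\textbf{Assumption 1}: $0<f(u,v)<1$ for almost every $(u,v)$.
\end{flushleft}

The assumption covers blockmodels with interior probabilities, the homophily model $1-(u-v)^2$, and the additive logistic model. For $\kappa\in(0,1/2]$, I call a pair $ij$ \emph{$\kappa$-degenerate} if $f_{ij}\notin[\kappa,1-\kappa]$ and write $\mu(\kappa)$ for the probability of this event. Assumption 1 says that $\mu(\kappa)\to0$ as $\kappa\to0$.

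A \emph{network} is a symmetric binary $n\times n$ matrix with zero diagonal. For a matrix $A$, $A_j$ is its $j$th column, $A_S$ collects the rows in a set $S$, and $A_{IJ}$ is the block with rows $I$ and columns $J$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$.

\subsection{Identification}
\subsubsection{Non-identification from the codegree function}
The population analogue of $D^2/n$ is the codegree function $p(u,v)=\int f(u,s)f(v,s)ds$. It determines the eigenvalues of $f$ only up to sign. For example, let $\chi$ equal $1$ on $[0,1/2]$ and $-1$ elsewhere, and let
\[
f_\pm(u,v)=\tfrac13\pm\tfrac16\chi(u)\chi(v).
\]
Both models have $p=\frac19+\frac1{36}\chi(u)\chi(v)$ and give every agent normalized degree $1/3$. Yet three quarters of an agent's neighbors are in the agent's own group under $f_+$, and one quarter under $f_-$. The clustering coefficients are $\frac13\pm\frac1{24}$. So any argument that uses only the convergence of $D^2/n$ to $p$ must fail to recover the network.

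\subsubsection{Codegree data}
The researcher observes a matrix $G$ in place of $D^2$. To measure its accuracy, let $\nu(A)$ be the smallest $t\ge0$ such that at most $tn$ singular values of the $n\times n$ matrix $A$ exceed $t$. Equivalently, $\nu(A)\le t$ if and only if $A$ is a matrix of rank at most $tn$ plus a matrix of operator norm at most $t$. It follows that
\begin{equation}\label{nu}
\nu(A+A')\le\nu(A)+\nu(A'),\qquad \nu(A)\le\frac{\operatorname{rank}A}{n},\qquad \nu(A)\le\Big(\frac{\|A\|_F^2}{n}\Big)^{1/3}.
\end{equation}
I call $G$ \emph{$\tau$-accurate} if $\nu((G-D^2)/n)\le\tau$. By (\ref{nu}), errors with root mean square $\sigma$, plus any error of rank $r$, leave $G$ accurate with $\tau=(\sigma^2/n)^{1/3}+r/n$. The errors may depend on $D$ in any way.

Such data need not separate $D$ from its complement $\bar D=\one\one^\top-\Id-D$, because $\bar D^2-D^2$ equals $2D+\Id$ plus a matrix of rank at most two. I therefore use the loss
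\[
\ell(B,D):=\frac1N\min\Big\{\#\{i<j:B_{ij}\ne D_{ij}\},\ \#\{i<j:B_{ij}\ne \bar D_{ij}\}\Big\}.
\]
A researcher who knows that $\iint f<1/2$ resolves the ambiguity by taking the sparser of the two candidates.

Some condition like Assumption 1 is needed. For every blockmodel with values in $\{0,1\}$, the matrix $G=0$ is $O(1/n)$-accurate.

\subsubsection{Identification of the realized network}
Fix tolerances $\tau_n\to0$. Since tolerances can be enlarged, I suppose throughout that $\tau_n\ge n^{-1/2}$ and that $n$ is large. Let $\gamma_n=(\log(1/\tau_n))^{-1/2}$ and $S=\{1,\dots,\lceil\gamma_nn\rceil\}$, so that $|S|=o(n)$. The \emph{ambiguity} of a network $B$ is
\[
\omega(B):=\max\big\{\|z\|_1/n:\ z\in\{-1,0,1\}^n,\ \|B_Sz\|_2\le\sqrt{\tau_n}\,n\big\}.
\]
In words, it is the largest fraction of entries in which two lists of links can differ while sharing nearly the same numbers of neighbors with the agents in $S$. The main technical result says that a network of small ambiguity cannot have nearly the same square as $D$ unless it nearly equals $D$ or $\bar D$.

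\begin{flushleft}
\textbf{Lemma 1}: Fix $\eta,\kappa\in(0,1/2]$ and a sequence $\zeta_n\to0$. There is a $c>0$ such that, for all large $n$ and every $w$ with at most $\eta^2N/10$ $\kappa$-degenerate pairs, the probability given $w$ that some network $B$ satisfies
\begin{equation}\label{bad}
\omega(B)\le\zeta_n,\qquad \nu\big((B^2-D^2)/n\big)\le2\tau_n,\qquad \ell(B,D)\ge\eta
\end{equation}
is at most $e^{-cn^2}$.
\end{flushleft}

The restriction to small ambiguity does not exclude the truth.

\begin{flushleft}
\textbf{Lemma 2}: Under Assumption 1, $\omega(D)\to_p0$. If $\kappa\le f\le1-\kappa$ for some $\kappa>0$, then $P(\omega(D)>3\gamma_n)\le e^{-n}$ for all large $n$.
\end{flushleft}

\subsection{Estimation}
\subsubsection{Estimator and consistency}
I propose choosing the least ambiguous network that is compatible with the data,
\begin{equation}\label{est}
\hat D(G)\in\operatorname{argmin}\big\{\omega(B):\ B\text{ a network with }\nu((G-B^2)/n)\le\tau_n\big\}.
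\end{equation}
Ties and empty feasible sets are handled arbitrarily. The rule depends only on $n$ and $\tau_n$. Proposition 1 is the main result.

\begin{flushleft}
\textbf{Proposition 1}: Under Assumption 1, $\sup_G\ell(\hat D(G),D)\to_p0$, where the supremum is over all $\tau_n$-accurate $G$.
\end{flushleft}

For example, one may round every codegree to a multiple of $n^{0.49}$, delete the rows and columns of $o(n)$ agents, and still recover almost every link. In particular such data distinguish $f_+$ from $f_-$, although the probability limit of $D^2/n$ does not.

One may even remove that limit altogether. The matrix $\mathbf p=[p(w_i,w_j)]$ is the Gram matrix of the functions $f(w_i,\cdot)$. Projecting them on the first $q$ elements of an orthonormal basis writes $\mathbf p$ as a matrix of rank at most $q$ plus a positive semidefinite matrix with expected trace $\epsilon_qn$, where $\epsilon_q\to0$. Hence $\nu(\mathbf p)\to_p0$. If $\tau_n\to0$ slowly enough, Proposition 1 then applies to the pure sampling error $G=D^2-n\mathbf p$.

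Proposition 2 states that the order $\sqrt n$ cannot be improved, even for independent errors. Its proof is the standard calculation for the Gaussian mechanism of \cite{dwork}. Let $\Phi$ be the standard normal distribution function.

\begin{flushleft}
\textbf{Proposition 2}: Let $G=D^2+\sigma Z$, where $Z$ is symmetric and independent of $(w,D)$, with independent standard normal entries on and above the diagonal. If $n\ge4$ and $\sigma^2\ge an$ for some $a>0$, then every network-valued estimator $B(G)$ satisfies
\[
E\,\ell(B(G),D)\ \ge\ \tfrac23\,\Phi\big(-1/\sqrt{2a}\big)\iint\min\{f,1-f\}.
\]
\end{flushleft}

Together the propositions say that, under Assumption 1 and Gaussian errors, the network is consistently estimable if and only if $\sigma=o(\sqrt n)$.

Enough noise to hide individual links does not prevent consistent estimation of the regression. If $\sigma=\sqrt n\log n$, changing one link moves the law of $G$ by $O(1/\log n)$ in total variation. Meanwhile every distance $\hat\delta_{ij}$, defined in Section 2.3.3, moves by at most $\sqrt2\,\sigma\|Z\|_{op}n^{-3/2}=O_p(n^{-1/2}\log n)$. This is within the error bound of Lemma B1 of \cite{auerbach}, on which his consistency proof rests.

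\subsubsection{Discussion of Lemma 1}
The proof is in Appendix Section A.1. Its difficulty is that the rival network $B$ is chosen after $D$ is drawn, from a set as large as the sample space. The argument shrinks this set in two steps and then disposes of what remains.

First, one can afford to guess the rows $D_S$ and $B_S$, since they contain $o(n^2)$ bits. The relation $B_SB_j\approx D_SD_j$ is then a linear reconstruction problem of the kind studied by \cite{er} and \cite{dn}. It makes agent $j$'s links in $B$ nearly a function of agent $j$'s links in $D$.

Second, links are mutual. So $B_{ij}$ is nearly a function of $D_i$ and also nearly a function of $D_j$. These two columns are independent apart from their shared entry, which suggests that $B_{ij}$ is nearly a function of $D_{ij}$ alone. The guess in the first step damages the independence, but an entropy calculation shows that the conclusion holds after guessing $o(n)$ further rows. This device is adapted from the pinning arguments of \cite{montanari} and \cite{rt}.

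What remains is a list of $e^{o(n^2)}$ rules, each of which keeps, reverses or overwrites every link separately. A rule preserves the fluctuation of the product $D_{il}D_{jl}$ only if it keeps both links or reverses both. So it must keep almost all links or reverse almost all of them.

\subsubsection{Codegree distances}
The regression estimators of \cite{auerbach} use the network only through the squared distances
\[
\Delta(D)_{ij}:=\hat\delta_{ij}^2=\frac1n\sum_{t=1}^n\Big(\frac1n\sum_{s=1}^nD_{ts}(D_{is}-D_{js})\Big)^2 .
\]
Their construction squares the adjacency matrix a second time and differences out the levels. Proposition 3 states that they nevertheless disclose the network.

\begin{flushleft}
\textbf{Proposition 3}: Suppose Assumption 1 and let $t_n\to0$. There is an estimator $\tilde D$, depending only on $n$ and $t_n$, such that $\sup_\Gamma\ell(\tilde D(\Gamma),D)\to_p0$, where the supremum is over all $\Gamma$ with $\nu(n(\Gamma-\Delta(D)))\le t_n$.
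\end{flushleft}

By (\ref{nu}), it is enough that the $\hat\delta_{ij}^2$ be reported with root mean square error $o(n^{-3/2})$.

\subsubsection{Exact data}
When the counts are exact, the remaining $o(n^2)$ mistakes can be removed under a uniform version of Assumption 1.

\begin{flushleft}
\textbf{Assumption 2}: $\kappa\le f\le1-\kappa$ for some $\kappa>0$.
\end{flushleft}

Take $\tau_n=n^{-1/2}$ and let $\check D$ minimize $\omega(B)$ over the networks with $B^2=D^2$.

\begin{flushleft}
\textbf{Proposition 4}: Under Assumption 2, $P(\check D\ne D)\le e^{-cn}$ for some $c>0$ and all large $n$.
\end{flushleft}

Consequently any statistic computed from outcomes, covariates and $D$ can be reproduced from outcomes, covariates and $D^2$, outside an event of exponentially small probability. If codegree matching converges slowly, the cause is the way it uses $D^2$ and not a loss of information from squaring.

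The order of the exponent is sharp. If agents $1,\dots,4$ form two isolated links, then exchanging partners leaves $D^2$ unchanged, so every estimator fails with probability at least $\kappa^{4n}$. Proposition 4 does not assert that $D$ is the only network with its square. It asserts that $D$ can be recognized among them.

\section{Conclusion}
The codegree function describes the types of agents and can lose basic features of how they link. Its empirical counterpart retains almost the whole network, and continues to do so until the errors in the counts are as large as their sampling fluctuations. A data provider should therefore regard a release of accurate codegrees, or of codegree distances, as containing the links themselves.

Whether the reconstruction can be done in polynomial time remains open. So do the optimal rate of convergence below the threshold and the location of the threshold in sparse networks.

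\appendix
\section{Appendix}
I drop the subscript $n$ from $\tau_n,\gamma_n,\zeta_n$. The letter $C$ denotes absolute constants. Entropy, mutual information and the binary entropy function are $H$, $\mathsf I$ and $h$, in natural units. Besides the Berry--Esseen theorem, I use three published facts.
\begin{itemize}
\item[(F1)] Among matrices of a given shape with at most $n$ rows and columns, those with rank at most $q$ and Frobenius norm at most $1$ have a Frobenius $\epsilon$-net of size at most $(C/\epsilon)^{3nq}$, for $\epsilon\in(0,1)$. This is Lemma 3.1 of \cite{cp}, combined with a grid for the norm.
\item[(F2)] If $g$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables, then $P(|g-\operatorname{med}g|\ge t)\le4e^{-t^2/4}$ \citep{talagrand}. In particular $\operatorname{med}g\ge(Eg^2)^{1/2}-4$ when $g\ge0$.
\item[(F3)] For positive semidefinite $X$ and $Y$, $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_*$ \citep{ps}.
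\end{itemize}

\subsection{Lemma 1}
The proof of Lemma 1 uses two preliminary results. The first discretizes the low-rank part of the error.

\begin{flushleft}
\textbf{Lemma A1}: There is a set $\mathcal L$ of $e^{o(n^2)}$ matrices such that, whenever two networks satisfy $\nu((B^2-D^2)/n)\le2\tau$, some $L\in\mathcal L$ has $\|B^2-D^2-L\|_F\le4\tau n^{3/2}$.
\end{flushleft}

\noindent\textbf{Proof of Lemma A1}: Let $A=B^2-D^2$ and $r=\lfloor2\tau n\rfloor\ge\tau n$. Since $\|A\|_*\le\operatorname{tr}B^2+\operatorname{tr}D^2\le2n^2$, the $a$th singular value of $A$ is at most $2n^2/a$. The terms of the singular value decomposition with $a>r$ have singular values at most $2\tau n$, so their sum has Frobenius norm at most $2\tau n^{3/2}$.

For $b\ge1$ let $A^{(b)}$ be the sum of the terms with $2^{-b}r<a\le2^{1-b}r$. Its rank is at most $2^{1-b}r$, and
\[
\|A^{(b)}\|_F^2\le\|A^{(b)}\|_{op}\|A\|_*\le2^{b+2}n^3/\tau .
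\]
By (F1) with $\epsilon=(2^{-b}\tau)^{3/2}$, a fixed net approximates $A^{(b)}$ to within $2^{1-b}\tau n^{3/2}$. These errors add to at most $2\tau n^{3/2}$. Let $\mathcal L$ consist of the sums of one point from each net. Then
\[
\log|\mathcal L|\le\sum_{b\ge1}3n\,2^{1-b}r\log\big(C(2^b/\tau)^{3/2}\big)=O\big(n^2\tau\log(1/\tau)\big).\qquad\square
\]

A \emph{rule} $\phi$ is a collection of maps $\phi_{ij}=\phi_{ji}:\{0,1\}\to\{0,1\}$, one for each pair. It produces the network $\phi(D)$ with entries $\phi_{ij}(D_{ij})$. Write $\phi_{ij}(x)=a_{ij}+s_{ij}x$. The slope $s_{ij}$ is $1$ if the map keeps the link, $-1$ if it reverses the link, and $0$ if it is constant.

\begin{flushleft}
\textbf{Lemma A2}: Fix $\eta,\kappa\in(0,1/2]$. There is a $c>0$ such that the following holds for all large $n$. Suppose that at most $\eta^2N/10$ pairs are $\kappa$-degenerate, that $s_{ij}\ne1$ for at least $\eta N$ pairs, and that $s_{ij}\ne-1$ for at least $\eta N$ pairs. Then for every fixed matrix $L$,
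\[
P\big(\|\phi(D)^2-D^2-L\|_F\le cn^{3/2}\,\big|\,w\big)\le e^{-cn^2}.
\]
\end{flushleft}

\noindent\textbf{Proof of Lemma A2}: Condition on $w$. Call an ordered triple $(i,l,j)$ of distinct agents \emph{active} if $s_{il}s_{jl}\ne1$ and neither $il$ nor $jl$ is $\kappa$-degenerate. I first count active triples. Draw agents $v_1,\dots,v_4$ independently and uniformly. With probability at least $\eta^2-o(1)$ they are distinct, $s_{v_1v_2}\ne1$ and $s_{v_3v_4}\ne-1$. In that case $s_{v_1v_2}s_{v_2v_3}$ and $s_{v_2v_3}s_{v_3v_4}$ cannot both equal $1$. So the number of active triples is at least $(\eta^2/2-\eta^2/5-o(1))n^3\ge\eta^2n^3/4$.

Let $\theta=\eta^2/216$. By averaging over random partitions, the agents can be split into sets $I,K,J$ with at least $2\theta n^3$ active triples in $I\times K\times J$. The set $I_0$ of agents in $I$ that belong to at least $\theta n^2$ of these triples has $|I_0|\ge\theta n$.

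For $i\in I_0$ let $K_i$ be the set of $l\in K$ for which $il$ is not $\kappa$-degenerate, and let $X_i=(D_{il})_{l\in K_i}$. Let $\mathcal F$ be generated by the links that appear in no $X_i$. Given $\mathcal F$ the $X_i$ are independent. The entries of $\phi(D)^2-D^2-L$ in row $i$ and columns $J$ form the vector $M_iX_i-u_i$, where $u_i$ is $\mathcal F$-measurable and $M_i$ is the $\mathcal F$-measurable matrix
\[
(M_i)_{jl}=s_{il}\phi_{jl}(D_{jl})-D_{jl}=s_{il}a_{jl}+(s_{il}s_{jl}-1)D_{jl},\qquad j\in J,\ l\in K_i .
\]

I next show that $M_i$ is unlikely to be close to a matrix of low rank. Its entries are independent integers in $[-2,1]$, and at least $\theta n^2$ of them take any given value with probability at most $1-\kappa$. Suppose that at most $\rho n$ singular values of $M_i$ exceed $\rho\sqrt n$. Then $M_i$ is within Frobenius distance $\rho n$ of a matrix with rank at most $\rho n$ and Frobenius norm at most $2n$. By (F1) it is within $2\rho n$ of one of $(C/\rho)^{3\rho n^2}$ fixed matrices. It agrees with the rounding of that matrix in all but $16\rho^2n^2$ entries. The probability of this is at most
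\[
(C/\rho)^{3\rho n^2}\,e^{h(16\rho^2)n^2}\,(1-\kappa)^{(\theta-16\rho^2)n^2}\le e^{-c_1n^2}
\]
for sufficiently small $\rho,c_1>0$ depending on $\eta$ and $\kappa$.

So outside an event in $\mathcal F$ of probability at most $ne^{-c_1n^2}$, every $M_i$ has more than $\rho n$ singular values above $\rho\sqrt n$. Let $\Pi_i$ project on the corresponding right singular vectors. Then for some $\mathcal F$-measurable $u_i'$,
\[
\|M_iX_i-u_i\|_2\ge\rho\sqrt n\,g_i,\qquad g_i:=\|\Pi_iX_i-u_i'\|_2 .
\]
The coordinates of $X_i$ have variance at least $\kappa/2$, so $E[g_i^2|\mathcal F]\ge\kappa\rho n/2$. By (F2), $P(g_i^2\le\kappa\rho n/4\,|\,\mathcal F)\le e^{-c_2n}$ for some $c_2>0$.

If $\|\phi(D)^2-D^2-L\|_F^2<\theta\kappa\rho^3n^3/8$, then $g_i^2\le\kappa\rho n/4$ for at least $\theta n/2$ agents in $I_0$. By conditional independence this has probability at most $2^ne^{-c_2\theta n^2/2}$. The lemma follows for $c$ small enough. $\square$

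\bigskip
\noindent\textbf{Proof of Lemma 1}: Suppose the lemma is false. Then along a subsequence of $n$ there are admissible $w$ for which the event has probability $e^{-o(n^2)}$. Let $P$ denote the law of $D$ given this $w$.

For each $D$ in the event select a network $B=B(D)$ satisfying (\ref{bad}), and a matrix $L$ as in Lemma A1. The triple $(L,D_S,B_S)$ takes $e^{o(n^2)}$ values. So it is constant on a subevent $\mathcal E$ with $\log(1/P(\mathcal E))=o(n^2)$. All entropies below are computed under $Q=P(\cdot\,|\mathcal E)$.

\emph{Step 1: each column of $B$ is nearly a function of the same column of $D$.} Let $R=B^2-D^2-L$, so that $\|R\|_F\le4\tau n^{3/2}$. The entries in rows $S$ and column $j$ give
\[
B_SB_j=D_SD_j+L_{Sj}+R_{Sj}.
\]
Let $b_j$ minimize $\|B_Sb-D_SD_j-L_{Sj}\|_2$ over $b\in\{0,1\}^n$, with a fixed rule for ties. On $\mathcal E$ this is a function of $D_j$ alone, and $\|B_S(B_j-b_j)\|_2\le2\|R_{Sj}\|_2$. At most $64\tau n$ columns have $2\|R_{Sj}\|_2>\sqrt\tau\,n$. For the others, $\omega(B)\le\zeta$ gives $\|B_j-b_j\|_1\le\zeta n$. Hence $\sum_j\|B_j-b_j\|_1\le(\zeta+64\tau)n^2$. Fano's inequality for each entry and the concavity of $h$ yield
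\begin{equation}\label{step1}
\sum_jH(B_j|D_j)\le n^2h(\zeta+64\tau)=o(n^2).
\end{equation}

\emph{Step 2: each block of $B$ is nearly a function of the same block of $D$.} Let $I$ and $J$ be disjoint sets of agents. The block $D_{IJ}$ is a function of $D_I$ and, by symmetry, of $D_J$. Therefore
\begin{align*}
H(B_{IJ}|D_{IJ})&=H(B_{IJ}|D_J)+\mathsf I(B_{IJ};D_J|D_{IJ})\\
&\le H(B_{IJ}|D_J)+H(B_{IJ}|D_I)+\mathsf I(D_I;D_J|D_{IJ}).
\end{align*}
Because $B$ and $D$ are symmetric, the first two terms add to at most the left side of (\ref{step1}).

The third term is the smallest average Kullback--Leibler divergence of the conditional law of $(D_I,D_J)$ given $D_{IJ}$ from a product law. Under $P$ that conditional law is a product. By the chain rule the term is thus at most $KL(Q\|P)=\log(1/P(\mathcal E))$. So there are positive $\epsilon=\epsilon_n\to0$ with
\begin{equation}\label{step2}
H(B_{IJ}|D_{IJ})\le\epsilon n^2\quad\text{for all disjoint }I,J.
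\end{equation}

\emph{Step 3: from blocks to entries.} For a set $T$ of agents let $U_T=(D_T,B_T)$. Let $m=\lceil\epsilon^{1/4}n\rceil$ and take disjoint $I,J$ of size $m$. Every pair in $I\times J$ other than $(i,j)$ has an endpoint in $(I\cup J)\setminus\{i,j\}$. The chain rule and (\ref{step2}) therefore give
\[
\frac1{m^2}\sum_{(i,j)\in I\times J}H\big(B_{ij}\,\big|\,D_{ij},U_{(I\cup J)\setminus\{i,j\}}\big)\le\frac{H(B_{IJ}|D_{IJ})}{m^2}\le\sqrt\epsilon .
\]
Average over all such $I$ and $J$. The left side becomes the average of $H(B_{ij}|D_{ij},U_T)$ over sets $T$ of size $2m-2$ and pairs outside $T$. For pairs that meet $T$ this entropy is zero. So some $T$ of size $2m-2=o(n)$ satisfies
\[
\sum_{i<j}H(B_{ij}|D_{ij},U_T)\le\sqrt\epsilon\,N .
\]

For each value $u$ of $U_T$, let $\phi^u_{ij}(x)$ be a most likely value of $B_{ij}$ given $D_{ij}=x$ and $U_T=u$. Since $\min\{q,1-q\}\le h(q)$, the expected number of pairs at which $B$ differs from $\phi^{U_T}(D)$ is at most $\sqrt\epsilon N$. With $Q$-probability at least $1/2$ the number is at most $2\sqrt\epsilon N$.

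Let $\mathcal R$ be the set of rules that differ from some $\phi^u$ at no more than $2\sqrt\epsilon N$ pairs. Then $Q(B=\phi(D)\text{ for some }\phi\in\mathcal R)\ge1/2$ and
\[
|\mathcal R|\le4^{2mn}\,e^{h(2\sqrt\epsilon)N}\,4^{2\sqrt\epsilon N}=e^{o(n^2)}.
\]

\emph{Step 4: contradiction.} It follows that a single rule $\phi$ has $P(\mathcal E\cap\{B=\phi(D)\})\ge e^{-o(n^2)}$. This event is nonempty and $\ell(\phi(D),D)\ge\eta$ on it. So at least $\eta N$ slopes of $\phi$ differ from $1$, and at least $\eta N$ differ from $-1$. On the same event $\|\phi(D)^2-D^2-L\|_F\le4\tau n^{3/2}$ for a fixed $L$. Since $\tau\to0$, this contradicts Lemma A2. $\square$

\subsection{Lemma 2}
\noindent\textbf{Proof of Lemma 2}: Fix $\kappa$, let $k=|S|$, and let $\zeta\ge3\gamma$, so that $k\le\zeta n/2$ for large $n$. Let $S_0$ be the set of $i\in S$ that form $\kappa$-degenerate pairs with at most $\zeta n/4$ agents outside $S$. Condition on $w$ and on the links within $S$, and suppose that $|S_0|\ge k/2$.

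Fix $z\in\{-1,0,1\}^n$ with $\|z\|_1>\zeta n$. The variables $(Dz)_i$, $i\in S_0$, are independent. Each is a constant plus a sum of independent terms bounded by one, with total variance at least $\kappa\zeta n/8$. Let $t=2\sqrt{\tau n/\gamma}\ge1$. By the Berry--Esseen theorem,
\[
P(|(Dz)_i|\le t)\le \frac{Ct}{\sqrt{\kappa\zeta n}}\le q:=\frac{C\sqrt\tau}{\gamma\sqrt\kappa}.
\]
If $\|D_Sz\|_2^2\le\tau n^2$, then at most $k/4$ agents in $S$ have $|(Dz)_i|>t$. So at least $k/4$ agents in $S_0$ have $|(Dz)_i|\le t$. The definition of $\gamma$ gives $\log q=-(1+o(1))/(2\gamma^2)$. A union bound over $z$ shows that $\omega(D)>\zeta$ has conditional probability at most
\[
3^n\,2^k\,q^{k/4}\le\exp\big(n\log6-n/(9\gamma)\big)\le e^{-n}
\]
for large $n$.

If $\kappa\le f\le1-\kappa$ then $S_0=S$, and $\zeta=3\gamma$ gives the second claim. In general, $|S_0|<k/2$ requires at least $\zeta kn/8$ degenerate pairs between $S$ and its complement. By Markov's inequality this has probability at most $8\mu(\kappa)/\zeta$. Fixing $\zeta$, and letting $n\to\infty$ and then $\kappa\to0$, gives the first claim. $\square$

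\subsection{Proofs of Propositions 1 and 2}
\noindent\textbf{Proof of Proposition 1}: By Lemma 2 there are $\zeta_n\to0$ with $P(\omega(D)>\zeta_n)\to0$. If $G$ is $\tau$-accurate then $D$ is feasible in (\ref{est}). So $B=\hat D(G)$ satisfies $\omega(B)\le\omega(D)$ and, by (\ref{nu}), $\nu((B^2-D^2)/n)\le2\tau$. The probability that more than $\eta^2N/10$ pairs are $\kappa$-degenerate is at most $10\mu(\kappa)/\eta^2$. Lemma 1 gives
\[
\limsup_{n\to\infty}P\Big(\sup_G\ell(\hat D(G),D)\ge\eta\Big)\le10\mu(\kappa)/\eta^2 ,
\]
and the right side vanishes as $\kappa\to0$. $\square$

\bigskip
\noindent\textbf{Proof of Proposition 2}: Changing $D_{ij}$ changes at most $2n$ entries of $D^2$ on and above the diagonal, each by one. Consider guessing $D_{ij}$ from $G$, $w$ and all other links. This is a test between two spherical normal laws whose means are at most $\sqrt{2n}$ apart. Every guess errs with conditional probability at least $2\min\{f_{ij},1-f_{ij}\}\Phi(-1/\sqrt{2a})$.

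One such guess takes whichever of $B(G)$ and its complement is closer to $D$ on the other $N-1$ pairs, and reports its $ij$th entry. If $\ell:=\ell(B(G),D)<1/3$, the same network is taken for every pair and there are $N\ell$ errors in total. Otherwise there are at most $N\le3N\ell$ errors. Taking expectations proves the bound. $\square$

\subsection{Proof of Proposition 3}
\noindent\textbf{Proof of Proposition 3}: Given $\Gamma$, choose any network $A$ with $\nu(n(\Gamma-\Delta(A)))\le t_n$. One exists because $D$ qualifies. Let $\epsilon=(2t_n+2/n)^{1/7}$, which is at most one for large $n$. I show that $A^2$ is $4\epsilon$-accurate. The result then follows from Proposition 1 with $\tau_n=4\epsilon$ and $\tilde D(\Gamma)=\hat D(A^2)$.

Let $X=(A^2/n)^2$ and $Y=(D^2/n)^2$. Since $n\Delta(D)_{ij}=Y_{ii}+Y_{jj}-2Y_{ij}$, the matrix $X-Y$ equals $-n(\Delta(A)-\Delta(D))/2$ plus a matrix of rank at most two. By (\ref{nu}), $\nu(X-Y)\le\epsilon^7$.

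Let $\psi(x)=x/(1+\epsilon^4x)$. Then
\[
\psi(X)-\psi(Y)=(\Id+\epsilon^4X)^{-1}(X-Y)(\Id+\epsilon^4Y)^{-1}.
\]
The outer factors are contractions, so at most $\epsilon^7n$ singular values of this matrix exceed $\epsilon^7$. None exceeds $\epsilon^{-4}$, because $0\le\psi\le\epsilon^{-4}$. Its nuclear norm is thus at most $2\epsilon^3n$. By (F3) and (\ref{nu}), $\nu(\psi(X)^{1/2}-\psi(Y)^{1/2})\le2\epsilon$.

Finally, $X^{1/2}=A^2/n$ has trace at most $n$, so at most $\epsilon n$ eigenvalues $x$ of $X$ have $\sqrt x>1/\epsilon$. For the others,
\[
0\le\sqrt x-\sqrt{\psi(x)}\le\epsilon^4x^{3/2}/2\le\epsilon .
\]
Hence $\nu(X^{1/2}-\psi(X)^{1/2})\le\epsilon$, and likewise for $Y$. Adding the three bounds gives $\nu((A^2-D^2)/n)\le4\epsilon$. $\square$

\subsection{Proof of Proposition 4}
If $B\ne D$ and $B^2=D^2$, then both $M=D-B$ and $M=D+B$ solve
\begin{equation}\label{syl}
MD+DM=M^2 .
\end{equation}
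Both belong to the set $\mathcal M$ of nonzero symmetric matrices with zero diagonal and entries in $\{-1,0,1,2\}$. Every member of $\mathcal M$ has rank at least two, because its trace is zero. The proof of Proposition 4 uses the following lemma.

\begin{flushleft}
\textbf{Lemma B1}: Suppose Assumption 2. There are $\rho,c>0$ such that, for all large $n$ and conditionally on any $w$:
\begin{itemize}
\item[(i)] a fixed $M\in\mathcal M$ of rank $r$ solves (\ref{syl}) with probability at most $e^{-\kappa rn/8}$;
\item[(ii)] with probability at least $1-e^{-cn}$, no $M\in\mathcal M$ of rank at most $\rho n$ solves (\ref{syl}).
\end{itemize}
\end{flushleft}

\noindent\textbf{Proof of Lemma B1}: For (i), let $\xi_1,\dots,\xi_n$ be the eigenvalues of $M$. On symmetric matrices the linear map $X\mapsto MX+XM$ has rank $\#\{a\le b:\xi_a+\xi_b\ne0\}$. Counting pairs with exactly one nonzero eigenvalue, and pairs of nonzero eigenvalues with the same sign, shows that this is at least $r(n-r)+r^2/4$. On matrices with zero diagonal the rank is therefore at least
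\[
r(n-r)+r^2/4-n\ge rn/8 .
\]
For $n\ge8$ the last inequality holds at $r=2$ and $r=n$, and so in between by concavity. Thus (\ref{syl}) determines some $\lceil rn/8\rceil$ links from the others, and has probability at most $(1-\kappa)^{rn/8}$.

For (ii), let $\alpha=\kappa/100$, choose an integer $t$ with $(\kappa t)^{\alpha/4}\ge40$, and let $\rho=\alpha/(t+1)^2$. A matrix of rank $q$ is determined by the positions and entries of $q$ independent rows and $q$ independent columns. So for large $n$ there are at most $20^{qn}$ matrices of rank at most $q$ with entries in $\{-1,0,1,2\}$ and a given shape no larger than $n\times n$.

Let $M$ have rank $r\le\rho n$, let $V$ index $r$ independent rows, and let $s=\lceil\alpha r\rceil$. The columns of $M_V$ satisfy the same linear relations as those of $M$. From the columns outside $V$, greedily select disjoint sets $K_1,K_2,\dots$, each of $s$ independent columns, until $t$ sets are found or no further set exists.

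\emph{Case 1: fewer than $t$ sets are found.} Let $T$ be the union of $V$ and the selected sets. Then $|T|\le(t+1)r$, and the columns outside $T$ have rank at most $s-1\le\alpha r$. By symmetry, $M$ is determined by $T$, $M_{TT}$ and those columns. The number of such $M$ is at most
\[
(n+1)^{(t+1)r}\,4^{(t+1)^2r^2}\,20^{\alpha rn}\le e^{\kappa rn/16}
\]
for large $n$. By (i), one of them solves (\ref{syl}) with probability at most $e^{-\kappa rn/16}$.

\emph{Case 2: $t$ sets are found.} Let $K$ be their union, and let $I$ be the set of agents outside $V\cup K$, so that $|I|\ge n/2$. Condition on all links except those between $K$ and $I$. Write $m_l\in\mathbb Z^r$ for column $l$ of $M_V$. For each $i\in I$, the entries of (\ref{syl}) in rows $V$ and column $i$ prescribe the value of $\sum_{l\in K}D_{li}m_l$. These events are independent across $i$.

I bound each of them by the Fourier and H\"older argument for inequalities of \cite{halasz} type \citep[see][]{fjz}. With $\langle x\rangle$ the distance from $x$ to the nearest integer, Assumption 2 gives $|E\exp(2\pi\sqrt{-1}\,xD_{li})|\le e^{-4\kappa\langle x\rangle^2}$. So each event has probability at most
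\[
\int_{[0,1]^r}\prod_{l\in K}e^{-4\kappa\langle y\cdot m_l\rangle^2}dy
\le\prod_{a=1}^t\Big(\int_{[0,1]^r}\prod_{l\in K_a}e^{-4\kappa t\langle y\cdot m_l\rangle^2}dy\Big)^{1/t}
\le(\kappa t)^{-s/2}.
\]
The last step holds because the integer vectors $m_l$, $l\in K_a$, are linearly independent, which makes the $y\cdot m_l$ independent and uniform modulo one. Hence $M$ solves (\ref{syl}) with probability at most $(\kappa t)^{-\alpha rn/4}\le40^{-rn}$. There are at most $20^{rn}$ such $M$.

Summing $e^{-\kappa rn/16}+2^{-rn}$ over $r\ge2$ proves (ii). $\square$

\bigskip
\noindent\textbf{Proof of Proposition 4}: Let $\mathcal M_\eta$ consist of the members of $\mathcal M$ that differ from $0$, or from $\one\one^\top-\Id$, at fewer than $\eta N$ pairs. Then $|\mathcal M_\eta|\le2e^{h(\eta)N}3^{\eta N}$. Choose $\eta>0$ so that this is at most $e^{\kappa\rho n^2/16}$ for large $n$. Apply Lemma B1(ii) to ranks at most $\rho n$, and Lemma B1(i) with a union bound to larger ranks. Outside an event of probability at most $e^{-cn}+e^{-\kappa\rho n^2/16}$, no member of $\mathcal M_\eta$ solves (\ref{syl}).

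By Lemma 2, $\omega(\check D)\le\omega(D)\le3\gamma$ outside an event of probability at most $e^{-n}$. By Lemma 1 with $\zeta_n=3\gamma_n$, it follows that $\ell(\check D,D)<\eta$ outside a further event of probability at most $e^{-c'n^2}$, for some $c'>0$. If $\check D\ne D$, then $D-\check D$ or $D+\check D$ is a member of $\mathcal M_\eta$ that solves (\ref{syl}). So $\check D=D$ outside the three exceptional events. $\square$

\end{document}
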